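\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\DeclareMathOperator{\tr}{tr}

\title{The floating point error of simplex derivatives\\ with a given number of function evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplex derivatives approximate a gradient by a linear combination of function values. Their floating point error is usually reduced by tuning the diameter of a given sample set. We ask how small the error can be when only the number $N\ge n+1$ of evaluations in $\R^n$ is given, and all points and weights are free. We consider the worst case over a normalized class of analytic functions and over relative evaluation errors of size at most $\epsilon$. Write $N=(k+1)n-r$ with $1\le r\le n$. For $\epsilon\le(4n)^{-(k+2)/2}$, we prove that the least error is
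\[
\max\left\{\sqrt r\,\epsilon^{k/(k+1)},\ \sqrt n\,\epsilon^{(k+1)/(k+2)}\right\}
\]
up to factors that depend only on $k$, and polynomially so. Coordinate differences of two orders and two step sizes attain this error. Under the same assumptions, deterministic adaptive or nonlinear methods can gain at most a further factor of order $\sqrt{\ln(2kn/r)}$. We also find the order of the smallest sample set diameter that permits this accuracy.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many algorithms in derivative-free optimization (DFO) replace the gradient of the objective by an estimate built from function values \cite{audet,conn}. Function values are typically the dominant cost of these algorithms. An estimate should therefore be judged by the accuracy it delivers for the number of evaluations it uses.

Common estimates include the generalized simplex gradient (GSG), the generalized centred simplex gradient (GCSG) \cite{hare}, and the generalized adapted centred simplex gradient (GACSG) \cite{chenhare,chw}. Chen, Hare, and Wiebe \cite{chw} place all three in one general form of \emph{simplex derivative} and bound its floating point error. They then minimize their bound over the diameter $\Delta$ of a sample set of fixed shape. At machine precision $\epsilon$, this gives errors of order $\epsilon^{1/2}$ for the GSG and $\epsilon^{2/3}$ for the GCSG. For forward and central coordinate differences in $\R^n$, Berahas et al.\ \cite[Theorems 2.1 and 2.2]{berahas} give bounds that lead to the orders $\sqrt n\,\epsilon^{1/2}$ and $\sqrt n\,\epsilon^{2/3}$. Further upper bounds appear in \cite{survey,marchetti}.

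Several authors optimize more than the diameter. In one variable, Ash, Janson, and Jones \cite{ajj,aj} optimize the nodes, and Shi et al.\ \cite{shi} select step sizes for schemes of any order. In several variables, Davydov and Schaback \cite{davydov} optimize the weights on given nodes. Lengyel et al.\ \cite{lengyel} optimize the sample set of the simplex gradient for a known Hessian and random noise. Lower bounds for random noise are given in \cite{alab}. These results do not say how much can be gained over coordinate differences, under bounded errors, by choosing $N$ points in $\R^n$ and their weights freely.

We answer this question. Write $N=(k+1)n-r\ge n+1$ with $1\le r\le n$, so that $r$ is the number of evaluations missing from the next multiple of $n$. For the function class of Definition \ref{def:err} and $\epsilon\le(4n)^{-(k+2)/2}$, Theorem \ref{thm:main} shows that the least worst-case error of a simplex derivative is
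\[
\max\left\{\sqrt r\,\epsilon^{k/(k+1)},\ \sqrt n\,\epsilon^{(k+1)/(k+2)}\right\}
\]
up to factors polynomial in $k$. Thus, as $\epsilon\to0$, the leading coefficient is governed by $r$ and not by the dimension. The main contribution is the lower bound with the factor $\sqrt r$. It requires no poisedness, symmetry, or polynomial exactness, and the points may lie at many different scales. Up to a factor of order $\sqrt{\ln(2kn/r)}$, it also holds for deterministic adaptive and nonlinear methods. We know of no published lower bound with this dependence on $n$ and $N$.

After fixing notation, we define the error and analyze coordinate differences in Section \ref{sec:def}. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:ex} applies it to the GSG, GCSG, and GACSG. Section \ref{sec:delta} combines the bounds and determines the minimal choice of $\Delta$. Section \ref{sec:concl} lists what remains open.

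\subsection{Notation}
The gradient is approximated at the origin, and $B_1(0)$ is the closed unit ball of $\R^n$. The approximate diameter of a sample set $\Y$ is $\Delta=\max_{y\in\Y}\|y\|$. The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $e_l$ for the coordinate vectors, $\otimes$ for the Kronecker product, and $\preceq$ for the semidefinite order. Absolute values of vectors and diagonal matrices are taken entrywise.

For a homogeneous polynomial $P$ of degree $m\ge1$, let $\|P\|$ be the least $\kappa$ such that $P(x)=T(x,\ldots,x)$ for some $m$-linear form $T$ with $|T(\xi_1,\ldots,\xi_m)|\le\kappa\prod_j\|\xi_j\|$. This defines a norm.

\section{Simplex derivatives}\label{sec:def}
We use the general form and the evaluation error model of \cite{chw}.

\begin{definition}[Simplex derivative, deterministic method]
A \emph{simplex derivative} on $\Y=\{y_1,\ldots,y_N\}\subseteq B_1(0)$ is a map
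\[
\nabla_Xf(\Y)=(A^\top)^\dagger B\,[f(y_1)\ \cdots\ f(y_N)]^\top=\sum_{i=1}^Nf(y_i)\,w_i,
\]
where $\dagger$ is the pseudo-inverse and $\Y$, $A$, $B$ do not depend on $f$. Taking $A=I_n$ shows that the weights $w_i\in\R^n$ are arbitrary. The origin need not belong to $\Y$.

A \emph{deterministic method} chooses points of $B_1(0)$ one at a time, each as a function of the values already returned. Its output is an arbitrary function of these values.
\end{definition}

\begin{definition}[Worst-case error]\label{def:err}
Let $\mathcal F$ be the set of $f\in\mathcal C^\infty$ on $B_1(0)$ whose directional derivatives satisfy
\[
|\partial_v^jf(y)|\le j!\qquad\text{for all }j\ge0,\ \|v\|=1,\ y\in B_1(0).
\]
Let $0<\epsilon<1$. An evaluation at $y$ returns $\overline f(y)=(1+\epsilon_y)f(y)$ with $|\epsilon_y|\le\epsilon$. The \emph{error} of a method is the supremum of the distance from its output to $\nabla f(0)$, over all $f\in\mathcal F$ and all such $\epsilon_y$. We write $E_S(n,N,\epsilon)$ and $E_D(n,N,\epsilon)$ for the infimum of the error over simplex derivatives and deterministic methods, respectively, that use at most $N$ evaluations.
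\end{definition}

\begin{remark}
Sample points and arithmetic on the returned values are treated as exact. Our lower bounds still apply when $(A^\top)^\dagger$ is replaced by a computed pseudo-inverse, since this only changes the $w_i$.
\end{remark}

\subsection{Error bounds for coordinate differences}
The following construction is classical in kind (compare \cite{ajj,aj}). We include it to have explicit constants.

\begin{lemma}\label{lem:1d}
For $s\ge2$, there are $s$ nodes $t_j\in[-1,1]$ and weights $a_j$ such that $\sum_j|a_j|\le2s^{3/2}$ and $\sum_ja_j\psi(t_j)=\psi'(0)$ for all polynomials $\psi$ of degree at most $s$. For $s=1$, the same holds with the two nodes $0$ and $1$. In both cases, if $f\in\mathcal F$ and $0<\delta\le\epsilon^{1/(s+1)}$, then
\begin{equation}\label{eq:1d}
\Big|\frac1\delta\sum_ja_j\overline f(\delta t_je_l)-\partial_{e_l}f(0)\Big|\le4s^{3/2}\,\frac\epsilon\delta.
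\end{equation}
\end{lemma}
\begin{proof}
For $s=1$, take the weights $-1$ and $1$. For $s\ge2$, let $z_1,\ldots,z_s$ be the zeros of the Chebyshev polynomial $T_s$, and let $z^*=\cos(\lfloor s/2\rfloor\pi/s)\in[0,1/2]$. Choose $b_j$ so that $\sum_jb_j\psi(z_j)=\psi'(z^*)$ whenever $\deg\psi<s$. Since $T_s'(z^*)=0$, this identity also holds in degree $s$.

Let $\psi=\sum_{m<s}\alpha_mT_m$ interpolate the signs of the $b_j$. Discrete orthogonality gives $\sum_{m\ge1}\alpha_m^2\le2$, and we have $|T_m'(z^*)|\le2m/\sqrt3$. By Cauchy--Schwarz, $\sum_j|b_j|=\psi'(z^*)\le s^{3/2}$. Now take $t_j=(z_j-z^*)/2$ and $a_j=2b_j$.

Finally, $\overline f(\delta t_je_l)$ differs from the Taylor polynomial of degree $s$ by at most $\delta^{s+1}+\epsilon\le2\epsilon$. This gives \eqref{eq:1d}.
\end{proof}

\section{Lower bounds with floating point errors}\label{sec:lower}
Throughout this section, $k$ and $r$ are integers with
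\begin{equation}\label{eq:standing}
k\ge1,\qquad 1\le r\le n,\qquad N\le(k+1)n-r,\qquad h:=\epsilon^{1/(k+1)}\le\frac1{2\sqrt n}.
\end{equation}
We fix a deterministic method with at most $N$ evaluations and error $E<\infty$, and set
\[
\Lambda=\frac{16E}{h^k},\qquad
\lambda=\begin{cases}1&\text{if the method is a simplex derivative,}\\ \sqrt{2\ln(160k^2n/r)}&\text{otherwise.}\end{cases}
\]

A dimension count motivates the proof. Suppose that a simplex derivative with nonzero weights is exact on polynomials of degree $k+1$. Let $z$ be a linear form that vanishes at no nonzero sample point. The polynomials $\sum_{b<k}z^b\ell_b$, with $\ell_b$ linear forms, restrict to a $kn$-dimensional space of functions on $\Y$. Indeed, dividing a relation by its lowest power of $z$ would give a polynomial that vanishes on $\Y$ and has nonzero gradient at $0$. For generic $u$, this space is orthogonal to the $n$-dimensional space of linear forms under the nondegenerate pairing $\sum_i(u^\top w_i)\varphi(y_i)\psi(y_i)$. So $|\Y|\ge(k+1)n$. Reduction by a linear form is a standard device in lower bounds for Waring rank; see \cite{carlini}.

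We need a quantitative version of this count that loses no power of $n$. Subsection \ref{sub:red} rescales the problem, Subsection \ref{sub:div} treats the division, and Subsection \ref{sub:pair} treats the pairing.

\subsection{Reduction to weights}\label{sub:red}
For general methods, the next lemma uses the usual Hahn--Banach argument of optimal recovery, known as Smolyak's lemma \cite{micchelli}.

\begin{lemma}\label{lem:red}
There are at most $N$ nonzero points $x_i\in\R^n$ with the following property. For every $u\in\R^n$, there is a vector $c=c(u)$ such that
\begin{gather}
\sum_i|c_i|\le\Lambda\|u\|,\label{eq:noise}\\
\Big|\sum_ic_iP(x_i)-u^\top\nabla P(0)\Big|\le\Lambda h^{k+1-m}\|u\|\,\|P\|\label{eq:trunc}
\end{gather}
for all homogeneous $P$ of degree $m\in\{1,\ldots,k+1\}$. For a simplex derivative, $c(u)$ can be taken linear in $u$.
\end{lemma}
\begin{proof}
Let $\varphi(y)=\sum_{m=1}^{k+1}P_m(y/4)$, where $P_m$ is homogeneous of degree $m$ and $\|P_m\|\le1$. For $\|v\|=1$ and $y\in B_1(0)$,
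\[
|\partial_v^j\varphi(y)|\le j!\sum_{m\ge1}\binom mj4^{-m}\le j!.
\]
Hence $f_\pm=\frac12\pm\frac14\varphi$ belong to $\mathcal F$ and are at least $\frac14$. In particular, any number within $\epsilon/4$ of $f_\pm(y)$ is a possible computed value.

We claim that there are at most $N$ points $y_i$, and for each $u$ numbers $a_i$, such that
\begin{equation}\label{eq:star}
\Big|\sum_ia_i(\varphi(y_i)+\eta_i)-u^\top\nabla\varphi(0)\Big|\le4E\|u\|
\end{equation}
for all such $\varphi$ and all $|\eta_i|\le\epsilon$. For a simplex derivative, apply it to the computed values $f_\pm(y_i)\pm\eta_i/4$ and subtract. This gives \eqref{eq:star} with $a_i=u^\top w_i$.

For a general method, let $y_i$ be the points it chooses when every returned value is $\frac12$. If all $|\varphi(y_i)|\le\epsilon$, then these values are possible for both $f_+$ and $f_-$, so $\|\nabla\varphi(0)\|\le4E$. Give the vector space of pairs $(\varphi,\eta)$ the norm $\max\{\max_m\|P_m\|,\max_i|\eta_i|/\epsilon\}$. On the subspace where all $\varphi(y_i)+\eta_i=0$, the functional $-u^\top\nabla\varphi(0)$ has norm at most $4E\|u\|$. A norm-preserving extension differs from this functional by a linear combination of the $\varphi(y_i)+\eta_i$. This proves \eqref{eq:star}.

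Set $x_i=y_i/(4h)$ and $c_i=4ha_i$. Taking $\varphi=0$ in \eqref{eq:star} gives \eqref{eq:noise}. Taking $\eta=0$ and a single $P_m$ gives \eqref{eq:trunc}. Both remain true when a point $x_i=0$ is discarded.
\end{proof}

Let $\mathcal K$ be the set of all $c$ satisfying \eqref{eq:noise} and \eqref{eq:trunc} for some $\|u\|\le1$. Let $\mathcal W$ be the convex hull of $\{|c|:c\in\mathcal K\}$. Both sets are compact.

\subsection{Division by a matrix-valued linear form}\label{sub:div}
A scalar linear form can be very small at some sample points, which makes division by it unstable. We use a matrix-valued form instead. Fix symmetric matrices $\gamma_1,\ldots,\gamma_n\in\R^{d\times d}$, with $d$ divisible by $4$, that square to $I_d$ and anticommute pairwise. One choice is given by the Jordan--Wigner matrices
\[
\gamma_l=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(l-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(n+1-l)}.
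\]
Then $Z(x)=\sum_l(e_l^\top x)\gamma_l$ satisfies $Z(x)^2=\|x\|^2I_d$, so it is $\|x\|$ times an orthogonal matrix. For $1\le s\le k$, define
\[
X_s(x)=\begin{bmatrix}x^\top\otimes I_d&x^\top\otimes Z(x)&\cdots&x^\top\otimes Z(x)^{s-1}\end{bmatrix}\in\R^{d\times snd},
\]
with blocks numbered $b=0,\ldots,s-1$, and
\[
\mathcal M_s=\{M:0\preceq M\preceq I_{snd},\ \tr M=rd/4\}.
\]

The next lemma converts approximate relations among the columns of the $X_s(x_i)$ into a scalar polynomial with small values and a large gradient.

\begin{lemma}\label{lem:poly}
Let $1\le s\le k$, $M\in\mathcal M_s$, and $\mu_i=\big(\tr(X_s(x_i)MX_s(x_i)^\top)/d\big)^{1/2}$. There is a centred Gaussian random polynomial $q=Q_1+\cdots+Q_k$, with $Q_m$ homogeneous of degree $m$, such that:
\begin{enumerate}
\item[(a)] $g=\nabla q(0)$ has covariance $\Sigma\preceq I_n$ with $\tr\Sigma\ge r/(4k)$;
\item[(b)] $q(x_i)$ has standard deviation at most $\sigma_i:=\mu_i+\sqrt k$;
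\item[(c)] $\E\|Q_m\|^2\le9n$ for every $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Xi\in\R^{snd\times d}$ have independent standard Gaussian entries. For $C\in\R^{d\times snd}$, put $\zeta(C)=d^{-1/2}\tr(CM^{1/2}\Xi)$. Then
\begin{equation}\label{eq:var}
\E\,\zeta(C)^2=\tr(CMC^\top)/d\le\|C\|_F^2/d.
\end{equation}
For $C\in\R^{d\times nd}$, let $\zeta_b(C)$ be the value of $\zeta$ on the matrix with $C$ in block $b$ and zeros elsewhere. Choose $j$ so that the diagonal block $M_{jj}$ has the largest trace, and define
\[
q(x)=\sum_{b=j}^{s-1}\zeta_b\big(x^\top\otimes Z(x)^{b-j}\big).
\]
The term with index $b$ is $Q_{b-j+1}$, and the remaining $Q_m$ are zero.

(a) We have $v^\top g=\zeta_j(v^\top\otimes I_d)$, whose variance is at most $\|v\|^2$ by \eqref{eq:var}. Summing the exact variances over $v=e_1,\ldots,e_n$ gives $\tr\Sigma=\tr(M_{jj})/d\ge r/(4k)$.

(b) For $x\ne0$ and every integer $a$, we have $\|x^\top\otimes Z(x)^a\|_F^2/d=\|x\|^{2a+2}$. If $\|x_i\|\le1$, then \eqref{eq:var} shows that $q(x_i)$ has variance at most $k$. If $\|x_i\|>1$, write
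\[
q(x_i)=\zeta\big(Z(x_i)^{-j}X_s(x_i)\big)-\sum_{b<j}\zeta_b\big(x_i^\top\otimes Z(x_i)^{b-j}\big).
\]
The first term has variance $\|x_i\|^{-2j}\mu_i^2\le\mu_i^2$. In the sum, all exponents $b-j$ are at most $-1$, so its variance is at most $k$ by \eqref{eq:var}.

(c) Let $b=j+m-1\le s-1$. If $m$ is odd, then $Q_m(x)=\|x\|^{m-1}\xi^\top x$, where $\xi$ has covariance at most $I_n$. Hence $\E\|Q_m\|^2\le\E\|\xi\|^2\le n$.

If $m$ is even, then $Q_m(x)=\|x\|^{m-2}x^\top Hx$ with $H_{ll'}=\zeta_b(e_l^\top\otimes\gamma_{l'})$, so $\|Q_m\|\le\|H\|$. The matrices $d^{-1/2}e_l^\top\otimes\gamma_{l'}$ are orthonormal in the Frobenius inner product. By \eqref{eq:var}, the entries of $H$ have joint covariance at most $I_{n^2}$. Adding an independent centred Gaussian matrix therefore turns $H$ into a standard Gaussian $n\times n$ matrix $\Gamma$. We have $\E\|\Gamma\|\le2\sqrt n$ \cite{davidson}, and $\|\Gamma\|$ has variance at most $1$ by the Gaussian Poincar\'e inequality. By Jensen's inequality, $\E\|H\|^2\le\E\|\Gamma\|^2\le4n+1\le9n$.
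\end{proof}

We now find weights on the sample points for which few approximate relations exist. The minimax step is a change-of-density argument in the spirit of Pietsch factorization \cite{pisier}. For general methods, we also use the Khatri--\v Sid\'ak inequality \cite{khatri,sidak}, in the manner of Gluskin \cite{gluskin}. It states that $\Pr(K\cap S)\ge\Pr(K)\Pr(S)$ for a centred Gaussian measure, a symmetric closed convex set $K$, and a symmetric slab $S$.

\begin{lemma}\label{lem:weights}
Suppose that $\Lambda\le\sqrt r/(40k\lambda)$. Then $\Lambda>0$, and there is $\rho\in\mathcal W$ such that, for both $s=1$ and $s=k$, the matrix
\[
G_s(\rho)=\sum_i\rho_iX_s(x_i)^\top X_s(x_i)
\]
has at least $(sn-r/4)d$ eigenvalues greater than or equal to $\beta:=1/(32k\lambda^2\Lambda)$.
\end{lemma}
\begin{proof}
Fix $s\in\{1,k\}$ and $M\in\mathcal M_s$, and take $q$ from Lemma \ref{lem:poly}. Put
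\[
\tau=\tr\Sigma,\qquad\omega=\max_{c\in\mathcal K}\sum_i|c_i|\mu_i,\qquad V=\sum_{m=1}^kh^{k+1-m}\|Q_m\|.
\]
By \eqref{eq:standing} and Lemma \ref{lem:poly}(c), we have $(\E V^2)^{1/2}\le2h\cdot3\sqrt n\le3$. Applying \eqref{eq:trunc} and \eqref{eq:noise} with $u=g$ gives
\begin{equation}\label{eq:master}
\|g\|^2\le\sum_ic_i(g)q(x_i)+\Lambda\|g\|V,\qquad\sum_i|c_i(g)|\sigma_i\le(\omega+\sqrt k\Lambda)\|g\|.
\end{equation}
We show that
\begin{equation}\label{eq:claim}
\sqrt\tau\le2\lambda\big(\omega+5\sqrt k\Lambda\big).
\end{equation}

{\bf Case I:} The method is a simplex derivative.\\
Each $c_i(g)$ is a centred Gaussian variable, so
\[
\E[c_i(g)q(x_i)]\le\sigma_i\big(\E c_i(g)^2\big)^{1/2}=\sqrt{\pi/2}\,\sigma_i\E|c_i(g)|.
\]
Taking expectations in \eqref{eq:master} yields $\tau\le\sqrt{\pi/2}\,(\omega+\sqrt k\Lambda)\sqrt\tau+3\Lambda\sqrt\tau$, which implies \eqref{eq:claim}.

{\bf Case II:} The method is not a simplex derivative.\\
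Let $\Omega$ be the event that $V\le12$ and $|q(x_i)|\le\lambda\sigma_i$ for all $i$. The condition $V\le12$ defines a symmetric closed convex set of matrices $\Xi$, of probability at least $15/16$. Each other condition defines a slab of probability at least $1-e^{-\lambda^2/2}$. Since $N\le2kn$, the Khatri--\v Sid\'ak inequality gives
\[
\Pr(\Omega)\ge\frac{15}{16}\Big(1-\frac r{160k^2n}\Big)^{2kn}\ge\frac{15}{16}e^{-r/(40k)}>e^{-(1+\tau)/10}.
\]
On the other hand, Markov's inequality for $e^{-\|g\|^2/2}$ and $\Sigma\preceq I_n$ give
\[
\Pr(\|g\|^2\le\tau/4)\le e^{\tau/8}\det(I_n+\Sigma)^{-1/2}\le e^{\tau/8}2^{-\tau/2}\le e^{-\tau/5}.
\]
Since $\E\|g\|^4\le3\tau^2$, the Paley--Zygmund inequality bounds the same probability by $13/16\le e^{-1/5}$. It is therefore at most $e^{-(1+\tau)/10}$, and some outcome in $\Omega$ has $\|g\|>\sqrt\tau/2$. For that outcome, \eqref{eq:master} gives $\|g\|\le\lambda(\omega+\sqrt k\Lambda)+12\Lambda$. As $\lambda\ge3$, this implies \eqref{eq:claim}.

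\smallskip
In both cases, \eqref{eq:claim}, $\tau\ge r/(4k)$, and the assumption on $\Lambda$ give $\omega\ge\sqrt r/(8\sqrt k\lambda)$. In particular, $\Lambda>0$. By Cauchy--Schwarz and \eqref{eq:noise},
\[
\max_{\rho\in\mathcal W}\tr(MG_s(\rho))=d\max_{c\in\mathcal K}\sum_i|c_i|\mu_i^2\ge\frac{d\,\omega^2}\Lambda\ge2\beta\,\frac{rd}4.
\]
This holds for every $M\in\mathcal M_s$. The trace is bilinear in $(M,\rho)$, and both sets are compact and convex. By the minimax theorem, a single $\rho^{(s)}\in\mathcal W$ satisfies the bound for all $M$.

Take $M$ to be the projection onto eigenvectors for the $rd/4$ smallest eigenvalues of $G_s(\rho^{(s)})$. The mean of these eigenvalues is at least $2\beta$, so each of the other $(sn-r/4)d$ eigenvalues is at least $2\beta$. Finally, $\rho=(\rho^{(1)}+\rho^{(k)})/2$ satisfies $G_s(\rho)\succeq G_s(\rho^{(s)})/2$ for both values of $s$.
\end{proof}

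\subsection{The lower bound}\label{sub:pair}
If the dimensions of two subspaces add up to more than that of the whole space, then they cannot be orthogonal under a nondegenerate pairing. The following lemma is a quantitative form of this fact.

\begin{lemma}\label{lem:trace}
Let $\Pi$ and $\Pi'$ be orthogonal projections, let $D$ be diagonal, and let $S$ be a diagonal matrix with diagonal entries $\pm1$ such that $DS=|D|$. Then
\[
\tr(\Pi D\Pi'S)\ge\tfrac12\tr\big(|D|(\Pi+\Pi'-I)\big).
\]
\end{lemma}
\begin{proof}
Since $D=|D|^{1/2}S|D|^{1/2}$ and $S$ is orthogonal,
\[
\tr(\Pi D(I-\Pi')S)\le\big\|\Pi|D|^{1/2}\big\|_F\big\||D|^{1/2}(I-\Pi')\big\|_F\le\tfrac12\tr(|D|\Pi)+\tfrac12\tr(|D|(I-\Pi')).
\]
Subtract this from $\tr(\Pi DS)=\tr(|D|\Pi)$.
\end{proof}

\begin{theorem}[Lower bound with floating point errors]\label{thm:lower}
Let $k\ge1$ and $1\le r\le n$ be integers, and let $0<\epsilon\le(4n)^{-(k+1)/2}$. Every simplex derivative with at most $(k+1)n-r$ evaluations has error at least
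\[
\frac{\sqrt r}{640k}\,\epsilon^{k/(k+1)}.
\]
Every deterministic method with at most $(k+1)n-r$ evaluations has error at least this quantity divided by $\sqrt{2\ln(160k^2n/r)}$.
\end{theorem}
\begin{proof}
Since $E=\Lambda h^k/16$, it suffices to derive a contradiction from $\Lambda\le\sqrt r/(40k\lambda)$. Take $\rho$ and $\beta$ from Lemma \ref{lem:weights}. Write $\rho$ as a convex combination, with positive coefficients, of finitely many $|c|$ with $c\in\mathcal K$. Each of these $c$ vanishes wherever $\rho$ does, so we discard the indices with $\rho_i=0$.

For $s\in\{1,k\}$, let $U_s$ be obtained by stacking the matrices $\sqrt{\rho_i}X_s(x_i)$. It has at most $Nd$ rows, and $U_s^\top U_s=G_s(\rho)$. Let $\Pi_s$ project onto the left singular vectors of $U_s$ with singular value at least $\sqrt\beta$. Then
\[
\tr\Pi_s\ge(sn-r/4)d,\qquad\Pi_s=U_sR_s\quad\text{for some $R_s$ with }\|R_s\|\le\beta^{-1/2}.
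\]
For each $c$ in the convex combination, put $D=\operatorname{diag}(c_i/\rho_i)\otimes I_d$ and choose $S$ as in Lemma \ref{lem:trace}. The matrices $|D|$ average to the identity. Hence one of these $c$ satisfies
\begin{equation}\label{eq:low}
\tr(\Pi_1D\Pi_kS)\ge\frac d2\Big((k+1)n-\frac r2-N\Big)\ge\frac{rd}4.
\end{equation}

We now express this trace as a sum of truncation errors. Let $C=R_kSR_1^\top$, and split it into blocks $C_0,\ldots,C_{k-1}\in\R^{nd\times nd}$. Each block has norm at most $1/\beta$. Since $\Pi_1=R_1^\top U_1^\top$ and $U_1^\top DU_k=\sum_ic_iX_1(x_i)^\top X_k(x_i)$, we have
\[
\tr(\Pi_1D\Pi_kS)=\tr(U_1^\top DU_kC)=d\sum_{b=0}^{k-1}\sum_ic_iP_{b+2}(x_i),
\]
where
\[
P_{b+2}(x)=\frac1d\tr\big((xx^\top\otimes Z(x)^b)\,C_b\big).
\]
The matrix $\xi_1\xi_2^\top\otimes Z(\xi_3)\cdots Z(\xi_{b+2})$ has nuclear norm $d\prod_j\|\xi_j\|$, so $\|P_{b+2}\|\le1/\beta$. Also, $\nabla P_{b+2}(0)=0$. By \eqref{eq:low} and \eqref{eq:trunc},
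\[
\frac r4\le\frac\Lambda\beta\sum_{b=0}^{k-1}h^{k-1-b}\le\frac{2\Lambda}\beta=64k\lambda^2\Lambda^2\le\frac r{25k},
\]
which is a contradiction.
\end{proof}

\begin{remark}
The proof uses only the polynomials in $\mathcal F$ of degree at most $k+1$. The bound therefore holds for every function class that contains them.
\end{remark}

\section{Examples}\label{sec:ex}
Theorem \ref{thm:lower} depends on a simplex derivative only through its number of evaluations, so it applies directly to the three types studied in \cite{chw}. We assume $n\ge2$.

\begin{example}
The GSG with $p$ directions uses $p+1$ evaluations. Let $n\le p\le2n-2$ and $\epsilon\le1/(4n)$. For every choice of the directions and their lengths, the error is at least
\[
\tfrac1{640}\sqrt{(2n-1-p)\,\epsilon}.
\]
Forward coordinate differences with step $\sqrt\epsilon$ have error at most $3\sqrt{n\epsilon}$. Thus no simplex, including the regular simplex of \cite{coope}, improves on them by more than an absolute factor. An error of at most $\sqrt{n\epsilon}/\kappa$ requires $2n-\mathcal O(n/\kappa^2)$ evaluations.
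\end{example}

\begin{example}
With $n$ directions, the GCSG uses $2n$ evaluations and the GACSG uses at most $2n+1$. Let $\epsilon\le(4n)^{-3/2}$. Taking $k=2$ and $r=n-1$, both have error at least
\[
\tfrac1{1280}\sqrt{n-1}\,\epsilon^{2/3},
\]
whatever the directions, stretching parameters, and rotation angles. Here $\lambda\le4$, so a quarter of this bound holds for every deterministic method with $2n+1$ evaluations. Central coordinate differences with step $\epsilon^{1/3}$ have error at most $2\sqrt n\,\epsilon^{2/3}$.
\end{example}

The last example shows why the lower bound cannot be proved one line at a time.

\begin{example}[A second-order formula without collinear pairs]
Let $n$ be even and $N=3n-1$. For $j=1,\ldots,N$, let $v_j\in\R^n$ have entries $\cos(2\pi aj/N)$ and $\sin(2\pi aj/N)$ for $a=n,\ldots,3n/2-1$. Modulo $N$, the frequencies $\pm a$ form the familiar sum-free set $\{n,\ldots,2n-1\}$, and no three of them add to zero. Hence the first and third moments of the $v_j$ vanish, while $\sum_jv_jv_j^\top=\frac N2I_n$. It follows that $\frac2{N\delta}\sum_jf(\delta v_j)v_j$ is exact on quadratics. Since $N$ is odd and coprime to $n$, no two of its points are collinear with the origin.
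\end{example}

\section{Optimal error and minimal choice of $\Delta$}\label{sec:delta}
We now combine Sections \ref{sec:def} and \ref{sec:lower}. For $N\ge n+1$, let $k=\lfloor N/n\rfloor$ and $r=(k+1)n-N$, and define
\[
\Phi=\max\left\{\sqrt r\,\epsilon^{\frac k{k+1}},\ \sqrt n\,\epsilon^{\frac{k+1}{k+2}}\right\},\qquad
\Delta^{\min}=\frac{\sqrt n\,\epsilon}\Phi=\min\left\{\sqrt{\frac nr}\,\epsilon^{\frac1{k+1}},\ \epsilon^{\frac1{k+2}}\right\}.
\]

\begin{theorem}[Optimal error for $N$ evaluations]\label{thm:main}
Let $N\ge n+1$ and $0<\epsilon\le(4n)^{-(k+2)/2}$. Then
\[
\frac\Phi{640(k+1)}\le E_S(n,N,\epsilon)\le7(k+1)^{3/2}\,\Phi
\]
and
\[
\frac\Phi{640(k+1)\sqrt{2\ln(160(k+1)^2n/r)}}\le E_D(n,N,\epsilon)\le E_S(n,N,\epsilon).
\]
The upper bound on $E_S$ is achieved by coordinate differences with $\Delta\le\Delta^{\min}$.
\end{theorem}
\begin{proof}
For the lower bounds, apply Theorem \ref{thm:lower} with the pair $(k,r)$ and then with the pair $(k+1,n)$. The second is allowed because $N\le(k+2)n-n$.

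For the upper bound, let $r'=r$ if $k\ge2$ and $r'=r+1$ if $k=1$. Then $r'\le\min\{n,2r\}$. In $r'$ coordinates, use Lemma \ref{lem:1d} with $s=k$ and $\delta=\epsilon^{1/(k+1)}\le\Delta^{\min}$. In the other coordinates, use it with $s=k+1$ and $\delta=\Delta^{\min}$.

If $k\ge2$, this takes at most $kr+(k+1)(n-r)=N$ evaluations. If $k=1$, the origin is shared, and it takes $1+(r+1)+2(n-r-1)=N$ evaluations. By \eqref{eq:1d}, the squared error is at most
\[
16(k+1)^3\left(2r\,\epsilon^{2k/(k+1)}+n\epsilon^2/(\Delta^{\min})^2\right)\le48(k+1)^3\Phi^2.\qedhere
\]
\end{proof}

The diameter $\Delta^{\min}$ cannot be reduced substantially without losing accuracy.

\begin{theorem}[Minimal choice of $\Delta$]
Let $\kappa>0$. If a simplex derivative has error $E\le\min\{\kappa\Phi,1/32\}$, then its sample set satisfies $\Delta\ge\Delta^{\min}/(11\kappa)$.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:star} was derived without using \eqref{eq:standing}. With $a_i=u^\top w_i$, it gives
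\[
\Big\|\sum_iw_iy_i^\top-I_n\Big\|\le16E\le\frac12\qquad\text{and}\qquad\sum_i|u^\top w_i|\le\frac{4E}\epsilon\|u\|.
\]
Take the trace in the first bound, and average the second over a standard Gaussian $u$. We obtain
\[
\frac n2\le\sum_iw_i^\top y_i\le\Delta\sum_i\|w_i\|\le\Delta\sqrt{\frac{\pi n}2}\,\frac{4E}\epsilon.
\]
Therefore $\Delta\ge\sqrt n\,\epsilon/(11E)\ge\Delta^{\min}/(11\kappa)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For the class $\mathcal F$ and $\epsilon\le(4n)^{-(k+2)/2}$, we determined the least error of a simplex derivative with $N=(k+1)n-r\ge n+1$ evaluations, up to factors polynomial in $k$. Within those factors, no geometry does better than spreading the evaluations almost evenly over the coordinate axes and using a larger step on the axes with more points. For fixed $k$ and $r$ proportional to $n$, the same holds among all deterministic methods.

Several questions remain. Our two bounds on $E_S$ differ by a factor of order $k^{5/2}$, and we have not optimized the absolute constants. We do not know whether the logarithmic loss for general deterministic methods is necessary when $r$ is much smaller than $n$, or how far the restriction on $\epsilon$ can be relaxed. The expected error of randomized methods is not covered by our results.

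\end{document}
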